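# Variational Inference under Symmetry in Law: Dimension-Free Recovery of the Mean and Correlation Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference (VI) can recover the mean of an even-symmetric target and the correlations of an elliptical one. Posteriors almost never have these symmetries, even when the mechanism that generates the data is symmetric. We show that symmetry of the mechanism already gives strong guarantees. We study regression with a smooth log-concave likelihood, an arbitrary fixed design, and independent symmetric errors, which need not follow the likelihood or have any moments. Let $h$ be the maximal leverage of the design. We prove that (i) factorized Gaussian VI recovers the posterior mean of any contrast to within $O(h)$ posterior standard deviations, and (ii) dense Gaussian VI recovers means, variances and correlations to within $O(h^2)$. The constants depend on neither the dimension $d$ nor the sample size $n$, and the design need only make $h\log d$ small. Thus $d$ can be of order $n/\log n$, whereas the general guarantees for Gaussian VI require $d^2\lesssim n$. Both rates for the mean are sharp. They hold in examples where the posterior is far from every symmetric density, and where a slight skew in the errors makes the error of VI diverge.

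## 1 INTRODUCTION

Variational inference replaces an intractable density $p$ by the member $q$ of a tractable family that minimizes $\mathrm{KL}(q\|p)$. The family seldom contains $p$, and in high dimensions the optimal divergence is usually large. Nevertheless, the mean of $q$ is often accurate.

Margossian and Saul (2025) proposed symmetry as an explanation. For log-concave targets, they proved that VI recovers the mean under even symmetry and the correlation matrix under elliptical symmetry. They also noted the obstacle to applying this theory. Even if each observation has a symmetric likelihood, the centers of these likelihoods differ, so their product is asymmetric. In one-dimensional experiments, they found this asymmetry to be mild for data drawn from a symmetric distribution. In high dimensions, however, small asymmetries accumulate, and the posterior can be nearly singular to its own reflection.

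In this paper we show that the posterior does not need to be close to symmetric. It is enough that each term of the log likelihood is as likely to occur as its mirror image. We call this property *even symmetry in law*. The error of VI is then governed by the maximal leverage $h$ of the design, which equals $d/n$ for a balanced design.

Our first main result concerns Gaussian approximations that factorize in any prescribed way. VI recovers the posterior mean of any contrast to within $O(h)$ posterior standard deviations, even when it underestimates variances by arbitrarily large factors.

Our second main result concerns Gaussians with dense covariance. The error in the mean falls to $O(h^2)$, an order of $h$ better than the Laplace approximation achieves in general. Variances and correlations are recovered at the same rate, with no elliptical symmetry.

Both proofs have two steps. Reflecting *all* observations negates the error of VI, so the error has mean zero. Reflecting *one* observation moves the true mean and the variational mean by almost the same vector, so the error barely fluctuates. Most of the work is to prove the second statement in operator norm, with no loss in $d$.

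**Related work.** The guarantees of Margossian and Saul have been extended to $f$-divergences and partial symmetries (Margossian et al., 2025) and to general groups (Marks et al., 2026; Berthet et al., 2026). These results concern symmetries of the target itself.

The closest quantitative result is that of Katsevich and Rigollet (2024). For dense Gaussian VI they bound the standardized errors of the mean and covariance by $(d/\sqrt n)^3$ and $(d/\sqrt n)^2$, when the standardized derivatives of the potential are of order one. Their potentials are more general than ours and need no symmetry. For balanced designs, our bound on each contrast is $(d/n)^2$. This is faster for fixed $d$, and it remains small far beyond $d=\sqrt n$. We use their insight that VI cancels the low-order Hermite terms of the potential.

The roles of leverage and symmetric errors in high-dimensional regression go back to Huber (1973); see also Mammen (1989). Lei et al. (2018) study fixed-design M-estimators with Poincaré-type inequalities and use symmetry to remove the bias. These works concern the sampling law of a point estimator. Sáenz and Sur (2026) describe posterior marginals when $d$ is proportional to $n$. Our use of integration by parts with log-concave moment bounds resembles Dehaene and Barthelmé (2015), and the linear system in Lemma 9 is a form of linear response (Giordano et al., 2018).

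## 2 PRELIMINARIES

We first describe the targets, the variational families and our assumptions. We then reduce the problem to one about random signs.

### 2.1 Targets and variational families

Let $X$ be a fixed $n\times d$ matrix of rank $d$ with rows $x_j$, and let $z^*\in\mathbb R^d$. We consider targets
$$p(z)\propto e^{-V(z)},\qquad V(z)=\sum_{j=1}^n f_j\big(x_j\cdot(z-z^*)\big),$$
where the functions $f_j$ depend on the data and are therefore random. We write $\mu$ and $\Sigma$ for the mean and covariance of $p$.

Fix a partition of the coordinates into blocks $\beta$. The family $\mathcal Q$ consists of the Gaussians $\mathcal N(\nu,S)$ with block-diagonal $S$. Singleton blocks give the *factorized* family, and a single block gives the *dense* family.

### 2.2 Assumptions for theoretical analysis

**Definition 1** (Even symmetry in law). The target is even-symmetric in law if $f_1,\dots,f_n$ are independent and each $f_j$ has the same law as $t\mapsto f_j(-t)$.

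**Definition 2** (Leverage). Let $X_\beta$ and $x_{j\beta}$ be the restrictions of $X$ and $x_j$ to block $\beta$. The maximal leverage is
$$h=\max_j\ \max\Big\{x_j^\top(X^\top X)^{-1}x_j,\ \sum_\beta x_{j\beta}^\top(X_\beta^\top X_\beta)^{-1}x_{j\beta}\Big\}.$$

For the dense family, $h$ is the largest diagonal entry of the hat matrix. Throughout the paper we fix $B\ge2$ and assume the following.

- **(A1)** The target is even-symmetric in law.
- **(A2)** Each $f_j$ is convex and $C^7$, with $|f_j'(0)|\le B$, $\sup|f_j^{(l)}|\le B$ for $2\le l\le7$, and $\mathbb E f_j''(0)\ge 2/B$.
- **(A3)** $h\log(2d)\le c_0$.

The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $B$. The constant $c_0$ also depends only on $B$. It is chosen last and is sufficiently small.

### 2.3 Symmetry in law and Bayesian inference

**Regression.** Suppose that we observe $x_j\cdot z^*+\varepsilon_j$ and fit an even error density $e^{-\rho}$ with a flat prior. Then $f_j(t)=\rho(\varepsilon_j-t)$, and (A1) holds whenever the errors are independent and symmetric. For the logistic and hyperbolic likelihoods, (A2) holds for some $B$ under *every* common error law. The errors may be Cauchy, discrete, or contaminated by arbitrarily large symmetric outliers.

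**Gaussian priors.** Our theorems also cover this model with a prior $\mathcal N(0,\Lambda^{-1})$ from which $z^*$ is drawn. The prior adds $\frac12|\Lambda^{1/2}(z-z^*)+g|^2$ to $V$, where $g$ is standard normal. Replace each coordinate of $g$ by a normalized sum of $L$ random signs. Up to a constant, the prior becomes a sum of $Ld$ terms $\frac12(t\pm1)^2$, which satisfy (A1)–(A2) and have leverage tending to zero with $L$. Our constants do not depend on $L$, and $\mu,\Sigma,\nu,S$ are continuous in $g$, so we may let $L\to\infty$.

The theorems therefore hold with $X^\top X+\Lambda$ and its diagonal blocks in Definition 2, and with no rank condition on $X$. Small leverage thus covers both a dominating prior and a dominating likelihood.

**Size of the leverage.** A balanced design has $h=d/n$ for the dense family, so (A3) permits $d$ of order $n/\log n$. Independent centered Gaussian rows with any nonsingular covariance give $h\lesssim(d+\log n)/n$ for the dense family and $h\lesssim d\log n/n$ for the factorized family, with high probability.

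### 2.4 Reduction to random signs

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Matrix error terms are in operator norm unless stated otherwise. We often use the Schur test: a matrix with absolute row sums at most $a$ and absolute column sums at most $b$ has norm at most $\sqrt{ab}$.

**Coordinates.** Let $\bar x_j$ have blocks $(X_\beta^\top X_\beta)^{-1/2}x_{j\beta}$, and let $K_j$ be the block-diagonal part of $\bar x_j\bar x_j^\top$. Then change coordinates so that $z^*=0$ and $X^\top X=I$. We have
$$|x_j|^2\le h,\qquad K_j\succeq0,\qquad \operatorname{tr}K_j\le h,\qquad \textstyle\sum_jK_j=I.$$
The Schur test for the matrix $(\operatorname{tr}K_jK_l)$ shows that the map $\mathcal K:a\mapsto\sum_ja_jK_j$ and its adjoint have norm at most $\sqrt h$, between the Euclidean and Frobenius norms.

Each $q\in\mathcal Q$ is described by $\nu$ and a block-diagonal positive-definite matrix $\Omega=J^2$. Under $q$, the variables $x_j\cdot z$ have the joint law of $x_j\cdot\nu+\bar x_j\cdot J\zeta$, with $\zeta$ standard normal. For the dense family, $K_j=x_jx_j^\top$ and $\Omega=S$.

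**Signs.** Put $D_j^0=f_j''(0)$. The matrix Chernoff bound (Tropp, 2012) gives
$$\textstyle\sum_jD_j^0x_jx_j^\top\succeq I/B\tag{1}$$
except with probability $de^{-1/(4B^2h)}\le e^{-c/h}$. By (A1), we may replace $f_j(t)$ by $f_j(s_jt)$, where the $s_j$ are independent fair signs. We condition on the original functions and assume (1). Only $s$ remains random, and $D^0_j$ does not depend on it.

**A strongly convex surrogate.** Let $\lambda=1/(4B^2)$. Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals one on $[-\lambda,\lambda]$ and vanishes outside $[-2\lambda,2\lambda]$. Replace $f_j$ by the function with the same value and slope at zero and with second derivative $\chi f_j''+(1-\chi)D_j^0$.

Lemma 11 shows that this changes $\mu,\Sigma,\nu,S$ by at most $e^{-c/h}$, except with probability $Ce^{-c/h}$. It therefore suffices to prove our theorems for the surrogate, and all notation refers to it until that lemma.

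Now $|f_j''-D_j^0|\le1/(2B)$ everywhere, so $I/(2B)\preceq\nabla^2V\preceq BI$. By Brascamp and Lieb (1976) and Bakry and Émery (1985),
$$\operatorname{Var}_pF\le C\,\mathbb E_p|\nabla F|^2,\qquad \mathbb E_pe^{b\cdot(z-\mu)}\le e^{C|b|^2}.\tag{2}$$

**Flips.** A superscript $i$ denotes a quantity evaluated after flipping $s_i$. The flip adds $g_i(x_i\cdot z)$ to $V$, where $g_i(t)=f_i(-t)-f_i(t)$. Since $g_i''$ vanishes outside $[-2\lambda,2\lambda]$, the derivatives of $g_i$ of orders one to seven are bounded.

For a vector $F(s)$, let $\partial F$ be the matrix with columns $F^i-F$. If $F$ is scalar with mean zero, Theorem 2 of Boucheron et al. (2005) gives
$$\|F\|_{L^k}\le C\sqrt k\,\big\||\partial F|\big\|_{L^k},\qquad k\ge2.\tag{3}$$
Finally, we set
$$\Delta=\mu-\nu,\qquad t_j=x_j\cdot\nu,\qquad \eta=\max_j|x_j\cdot\Delta|.$$

## 3 RECOVERY OF MEAN

In this section we bound the error in the mean for every choice of blocks. We then show that the bound is sharp for the factorized family.

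### 3.1 Theoretical statement

**Theorem 3** (Recovery of Mean). *Assume (A1)–(A3). Fix $u\in\mathbb R^d$ and $2\le k\le c/h$. With probability at least $1-Ce^{-k}$, the target is proper, $\mathrm{KL}(q\|p)$ has a minimizer over $\mathcal Q$, and every minimizer satisfies*
$$|u\cdot(\nu-\mu)|\le C\sqrt k\;h\,\sqrt{u^\top\Sigma u}.$$

*Proof.* Define the $d\times n$ matrix
$$G(z)=[\nabla^2V(z)]^{-1}X^\top\operatorname{diag}\big(g_i'(x_i\cdot z)\big).$$
Lemmas 6 and 7 show that
$$\partial\nu=-G(\nu)+O(h),\qquad\partial\mu=-G(\mu)+O(h),\tag{4}$$
and that $cI\preceq\Sigma\preceq CI$. We may therefore take $|u|=1$ and bound $|u\cdot\Delta|$. Since $\|G(\mu)-G(\nu)\|\le C\eta$, we have, for every $s$ and with $\tau=h$,
$$\|\partial\Delta\|\le C(\tau+\eta).\tag{5}$$

Flipping all signs reflects $p$. It also reflects the variational minimizer, which is unique for the surrogate (Appendix A.1). Hence $\mu$, $\nu$ and $\Delta$ are odd functions of $s$ and have mean zero. By (3), every fixed vector $b$ satisfies
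$$\|b\cdot\Delta\|_{L^k}\le C\sqrt k\,|b|\,\big(\tau+\|\eta\|_{L^k}\big).\tag{6}$$

We apply (6) to each $b=x_j$ and sum the $k$-th powers. Since $\sum_j|x_j|^k\le(d/h)h^{k/2}$,
$$\|\eta\|_{L^k}\le C(d/h)^{1/k}\sqrt{kh}\,\big(\tau+\|\eta\|_{L^k}\big).$$
Take $k_*=c/h$ with $c$ small. By (A3), $k_*\ge\max\{2,\log(d/h)\}$, so the prefactor is at most $1/2$. It follows that
$$\|\eta\|_{L^k}\le\tau,\qquad\|u\cdot\Delta\|_{L^k}\le C\sqrt k\,\tau\qquad(2\le k\le k_*).\tag{7}$$
Markov's inequality completes the proof. ∎

**Remark 4.** The theorem also holds for a location family with any fixed even base density such that $\mathbb E(x_j\cdot\zeta)^2\le Bh$ for all $j$. Here $\nu$ minimizes $\sum_j\bar f_j(x_j\cdot\nu)$, where $\bar f_j(t)=\mathbb Ef_j(t+x_j\cdot\zeta)$ is formed from the original $f_j$. This smoothing commutes with reflection and changes the first two derivatives by $O(h)$. The proof of Lemma 6, with $Z=0$, gives (4) for the surrogates of the $\bar f_j$. Their minimizer is the true one once $\max_j|t_j|<\lambda$, which holds with the probability given in Lemma 11.

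### 3.2 Illustrative examples

**One group.** Take $m$ observations of a single location parameter, with $\rho=\log\cosh$ and errors $\pm a$, where $\tanh a=1/2$. Let $\bar s$ be the average sign, and suppose that $|\bar s|\le1/2$. In the coordinate $\xi$ that standardizes the optimal Gaussian,
$$V=\text{const}+\tfrac12\xi^2+\sum_{l=3}^6\frac{v_l}{l!}\mathrm{He}_l(\xi)+O\big(m^{-5/2}(1+|\xi|^7)\big).$$
Here $\mathrm{He}_l$ are the Hermite polynomials, and $v_l=S^{l/2}\mathbb E_qV^{(l)}=O(m^{1-l/2})$. Expanding in $\bar s$ gives
$$\sqrt m\,v_3=\tfrac{4}{3\sqrt3}\,\bar s+O(\bar s^2+m^{-1}),\qquad m\,v_4=-\tfrac23+O(|\bar s|+m^{-1}).$$

In the Laplace expansion of the posterior mean, the terms of orders $m^{-1}$ and $m^{-2}$ vanish by parity. The Gaussian moments $\mathbb E[\xi\,\mathrm{He}_3\mathrm{He}_4]=24$ and $\mathbb E[\xi\,\mathrm{He}_3^3]=324$ then give
$$\frac{\mu-\nu}{\sqrt S}=\frac{v_3v_4}{6}-\frac{v_3^3}{4}+O(m^{-5/2}).\tag{8}$$
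If the variance of $q$ is instead held at $\sigma^2S$ with $\sigma\le1$, the equation $\mathbb E_qV'=0$ places its standardized mean at
$$\tfrac12(1-\sigma^2)v_3+O(m^{-3/2}).\tag{9}$$

**Two correlated coefficients.** Take $m$ rows $(1,0)$ and $m$ rows $(1,1)$, so that $h=3/(2m)$ for the factorized family. The posterior of $z_1$ is that of the first group alone. The equations for the variational mean also separate by group, but the factorized family gives $z_1$ asymptotically half its correct variance.

With fair signs, $|v_3|$ is of order $1/m$ with probability bounded below. By (8) and (9), the standardized error is then asymptotic to $|v_3|/4$. Thus the rate $h$ in Theorem 3 is sharp. Setting $\sigma=0$ in (9) shows that the Laplace approximation also has an error of order $h$.

## 4 RECOVERY OF CORRELATION MATRIX

We next consider the dense family, which recovers second moments and gains a further factor of $h$ in the mean.

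### 4.1 Theoretical statement

**Theorem 5** (Recovery of Mean and Correlation Matrix). *Assume (A1)–(A3), and let $\mathcal Q$ be dense. Fix $u\in\mathbb R^d$ and $2\le k\le c/h$. With probability at least $1-Ce^{-k}$, every minimizer satisfies*
$$|u\cdot(\nu-\mu)|\le C\sqrt k\;h^2\sqrt{u^\top\Sigma u},\qquad|u^\top(S-\Sigma)u|\le Ck\,h^2\,u^\top\Sigma u,$$
*as well as $(1-Ch)\Sigma\preceq S\preceq(1+Ch)\Sigma$. In particular, in the original coordinates and with probability at least $0.99$,*
$$\max_i\frac{|\nu_i-\mu_i|}{\sqrt{\Sigma_{ii}}}\le Ch^2\sqrt{\log 2d},\qquad\max_{i,j}\big|\mathrm{Corr}_q[z_i,z_j]-\mathrm{Corr}_p[z_i,z_j]\big|\le Ch^2\log2d.$$

*Proof.* Lemma 10 shows that (5) holds with $\tau=h^2$. Hence (7) holds with this $\tau$, which proves the bound on the mean. It also gives $\eta\le eh^2$, except with probability $e^{-c/h}$. On this event, Lemma 8 gives $\Sigma-S=O(h)$ and, for $|u|=1$,
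$$|u^\top(\Sigma-S)u|\le C\big(h^2+\|A_u\|_F^2\big),\qquad A_u=\sum_j(x_j^\top Su)f_j'''(t_j)\,x_jx_j^\top.\tag{10}$$

We use the symmetry a second time to bound $A_u$. Let $S_0=(\sum_jD_j^0x_jx_j^\top)^{-1}$ and $w^0=XS_0u$, neither of which depends on $s$. By (12) below, $S^{-1}=\sum_jD_jx_jx_j^\top$ with $|D_j-D_j^0|\le C(|t_j|+h)$. Therefore
$$|Su-S_0u|^2\le C\sum_j(w_j^0)^2(t_j^2+h^2).$$
Moreover, $f_j'''(t_j)=s_jT_j^0+O(|t_j|)$ for bounded numbers $T_j^0$ that do not depend on $s$. Since $\|\mathcal K\|\le\sqrt h$,
$$\|A_u\|_F\le\Big\|\sum_js_jT_j^0w_j^0x_jx_j^\top\Big\|_F+C\sqrt h\Big(\sum_j(w_j^0)^2(t_j^2+h^2)\Big)^{1/2}.$$

The first term has $L^k$ norm $O(\sqrt k\,h)$ by Khintchine's inequality in Hilbert space. So does the second, because (3) and (4) give $\|t_j\|_{L^k}\le C\sqrt{kh}$. Markov's inequality and (10) now prove the variance bound.

For the last claims, rescale each original coordinate functional to unit length in the whitened coordinates. Apply the bounds to these functionals and to their pairwise sums and differences, with $k=C\log2d$. A union bound and polarization finish the proof. ∎

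### 4.2 Illustrative examples

**Sharpness.** In the one-group example, $h=1/m$. With probability bounded below, both $|v_3|$ and $|v_4|$ are of order $h$. By (8), the error in the mean is then of order $h^2$.

**A posterior far from symmetric.** Take $d=m^\gamma$ such groups, each with its own parameter, for a fixed integer $\gamma>3$. Then $d=n^{\gamma/(\gamma+1)}$, and (A3) holds for large $m$.

Each group has posterior skewness $-v_3+O(m^{-3/2})$. A constant fraction of the groups are therefore at Hellinger distance at least $c/m$ from each of their own reflections, and from every Gaussian. Hellinger affinities multiply, and $d/m^2\to\infty$. Hence the total variation distance from $p$ to each of its point reflections, and to $q$, tends to one in probability. Even so, Theorem 5 bounds the error of any fixed contrast by $O(m^{-2})$ standard deviations.

**Slightly skewed errors.** Keep this design, but give each sign a small fixed mean $b>0$. With high probability, every group has $\bar s\in[b/2,2b]$. By (8), the errors of the groups then share a sign and are of order $m^{-3/2}$. The standardized error for the average of the $d$ parameters is of order $\sqrt d\,m^{-3/2}$, which diverges. Thus neither theorem survives the removal of (A1).

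## 5 DISCUSSION

We have shown that VI benefits from symmetries of the sampling distribution that no individual posterior shares. In our setting, the fluctuations of its error are dimension-free, and symmetry in law removes the bias that would otherwise grow with $d$. The resulting bounds depend on the leverage, which can be computed before any response is observed.

The results have limits. They apply to contrasts fixed in advance, and not to a direction chosen after seeing the error. Assumption (A2) excludes Laplace and Cauchy likelihoods, although it allows Laplace and Cauchy errors. Assumption (A3) excludes the regime in which $d/n$ stays bounded below as $d$ grows.

Finally, logistic regression with a nonzero signal is not even-symmetric in law. With symmetric covariates, however, it has a similar symmetry in the directions orthogonal to the signal. It would be interesting to know whether the rate $h^2$ persists in those directions.

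## A SUPPORTING PROOFS

Lemmas 6–10 are deterministic statements about a given sign vector. We call a function of one variable *tame* if it and its first four derivatives are bounded by $Ce^{C|y|}$.

### A.1 Effect of a flip on the variational approximation

Up to a constant, the variational objective is
$$\mathcal F(\nu,J)=\sum_j\mathbb Ef_j(x_j\cdot\nu+\bar x_j\cdot J\zeta)-\log\det J.$$
It is convex (Challis and Barber, 2013). For a direction $(\dot\nu,\dot J)$, the vector with entries $x_j\cdot\dot\nu+\bar x_j\cdot\dot J\zeta$ lies in the column space of $X$. By (1), the second derivative of $\mathcal F$ in this direction is therefore at least
$$\frac1{2B}\sum_j\mathbb E(x_j\cdot\dot\nu+\bar x_j\cdot\dot J\zeta)^2=\frac{|\dot\nu|^2+\|\dot J\|_F^2}{2B}.\tag{11}$$
In particular, there is a unique minimizer.

Let $F_j(t,\varsigma)$ be the mean of $f_j$ under $\mathcal N(t,\varsigma)$, so that $\partial_\varsigma F_j=\frac12\partial_t^2F_j$. Primes denote derivatives in $t$. Put $\varsigma_j=\operatorname{tr}(K_j\Omega)$, and let $D_j,T_j,U_j$ be the values of $F_j'',F_j''',F_j''''$ at $(t_j,\varsigma_j)$. The stationarity equations (Opper and Archambeau, 2009) are
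$$\sum_jF_j'(t_j,\varsigma_j)\,x_j=0,\qquad\Omega^{-1}=\sum_jD_jK_j.\tag{12}$$
By (1), $X^\top\operatorname{diag}(D)X\succeq X^\top X/(2B)$. Restricting this inequality to the blocks gives $I/B\preceq\Omega\preceq2BI$. Consequently $\varsigma_j=O(h)$ and $D_j=f_j''(t_j)+O(h)$.

**Lemma 6.** *Let $\delta^i=\nu^i-\nu$, $\Gamma^i=\Omega^i-\Omega$, $Y_{ji}=x_j\cdot\delta^i$ and $Z_{ji}=\operatorname{tr}(K_j\Gamma^i)$. Then*
$$\partial\nu=-G(\nu)+O(h),\qquad\textstyle\big\|\sum_i(\Gamma^i)^2\big\|\le Ch.$$
*The entries of $Y$ are $O(h)$. The rows and columns of $Y$ have norm $O(\sqrt h)$, and those of $Z$ have norm $O(h^{3/2})$.*

*Proof.* We begin with the columns. A flip adds a $C\sqrt h$-Lipschitz function to $\mathcal F$. By (11), $|\delta^i|+\|\Gamma^i\|_F\le C\sqrt h$. This gives the bounds on the entries and columns of $Y$, and shows that the columns of $Z$ have norm $O(h)$.

Set $P_{ji}=D_j^i-D_j$ and $W^i=\sum_jP_{ji}K_j=(\Omega^i)^{-1}-\Omega^{-1}$. Since $|P_{ji}|\le C(\mathbf 1_{i=j}+|Y_{ji}|+|Z_{ji}|)$,
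$$\|W^i\|_F\le C\|K_i\|_F+C\|\mathcal K\|\sqrt h\le Ch.$$
As $\Gamma^i=-\Omega^iW^i\Omega$, we get $\|\Gamma^i\|_F\le Ch$. The columns of $Z$ therefore have norm $O(h^{3/2})$.

Next we bound the rows in terms of $\omega=1+\|Y\|+\|P\|$. Since $\|Y\|=\|\partial\nu\|$, the rows of $Y$ have norm at most $\sqrt h\,\omega$. For any vector $b$,
$$\sum_i|W^ib|^2\le\|P\|^2\sum_j|K_jb|^2\le h\omega^2|b|^2.$$
Hence $\sum_i(\Gamma^i)^2\preceq Ch\omega^2I$. Because $Z_{ji}^2\le h\operatorname{tr}(K_j(\Gamma^i)^2)$, the rows of $Z$ have norm $O(h^{3/2}\omega)$.

To bound $\|Z\|$, write
$$\Gamma^i=-\Omega W^i\Omega+\Gamma^i(\Omega^i)^{-1}\Gamma^i.$$
The first term contributes at most $C\|\mathcal K\|^2\|P\|\le Ch\omega$. The second contributes a nonnegative matrix with column sums $O(h^2)$ and row sums $O(h^2\omega^2)$. Thus $\|Z\|\le Ch\omega$. By the Schur test, any matrix with entries $O(Y_{ji}^2+Z_{ji}^2)$ also has norm $O(h\omega)$.

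Taylor expansion of $F_j''$ now gives $\|P\|\le C(1+\|Y\|)+Ch\omega$. Taylor expansion of the first equation in (12) gives
$$X^\top\operatorname{diag}(D)X\,\partial\nu=-X^\top\operatorname{diag}\big(\mathbb E_{q^i}g_i'(x_i\cdot z)\big)+O(h\omega).$$
Together these imply $\omega\le C+Ch\omega$, so $\omega\le C$. Finally, $\mathbb E_{q^i}g_i'(x_i\cdot z)=g_i'(t_i)+O(h)$, which yields the formula for $\partial\nu$. ∎

### A.2 Effect of a flip on the target

**Lemma 7.** *We have $\partial\mu=-G(\mu)+O(h)$ and $\Sigma=[\nabla^2V(\mu)]^{-1}+O(h)$.*

*Proof.* Put $\bar y_j=x_j\cdot(z-\mu)$ and $H=\nabla^2V(\mu)$. Consider $\Phi=\sum_jc_j\phi_j(\bar y_j)$, where $\sum_jc_j^2\le1$ and each $\phi_j'$ is tame. Set
$$a=H^{-1}\sum_jc_j\phi_j'(0)x_j,\qquad R_\Phi=\Phi-a\cdot\nabla V.$$
Then
$$\nabla R_\Phi=\sum_jx_j\Big\{c_j\big[\phi_j'(\bar y_j)-\phi_j'(0)\big]-(x_j\cdot a)\big[f_j''(x_j\cdot z)-f_j''(x_j\cdot\mu)\big]\Big\}.$$
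By (2) and $\mathbb E_p\bar y_j=0$, each square bracket has mean $O(h)$ and second moment $O(h)$. Hence $|\mathbb E_p\nabla R_\Phi|$ and $\operatorname{Var}_pR_\Phi$ are $O(h)$.

For $|u|=1$, the function $u\cdot(z-\mu)$ has the same form. Call its remainder $R_u$. Integration by parts gives
$$\operatorname{Cov}_p(u\cdot z,\Phi)=u\cdot a+H^{-1}u\cdot\mathbb E_p\nabla R_\Phi+\operatorname{Cov}_p(R_u,R_\Phi)=u\cdot a+O(h).$$
Taking $\Phi$ linear proves the claim about $\Sigma$.

For the other claim, take $\phi_i=p^i/p=e^{-g_i}/\mathbb E_pe^{-g_i}$. By (2), $\mathbb E_pe^{-g_i}=e^{-g_i(x_i\cdot\mu)}(1+O(h))$. Thus $\phi_i'$ and $\phi_i''$ are tame, and $\phi_i'(0)=-g_i'(x_i\cdot\mu)+O(h)$. The covariance above equals $\sum_ic_i\,u\cdot(\mu^i-\mu)$. Since $u$ and the coefficients $c_i$ are arbitrary, the claim follows. ∎

### A.3 Cancellation for the dense family

In this subsection $\mathcal Q$ is dense. We use the coordinate $\xi=S^{-1/2}(z-\nu)$ at the given sign vector, and we transform $x_j,\Delta,\delta^i,\Gamma^i$ accordingly without changing their names. This alters norms by bounded factors. Now $q=\mathcal N(0,I)$, $\|X\|\le C$ and $\varsigma_j=|x_j|^2\le Ch$. Define
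$$y_j=x_j\cdot\xi,\qquad r_j(y)=f_j'(t_j+y)-F_j'(t_j,\varsigma_j)-D_jy,\qquad N_b=\sum_j(x_j\cdot b)\,r_j(y_j).$$
Under $q$, the variables $r_j,r_j',r_j'',r_j'''$ have means $0,0,T_j,U_j$. Also $r_j'(y)=O(|y|+h)$, so (2) gives $\operatorname{Var}_pN_b\le Ch|b|^2$ when $\eta\le2h$. By (12), $b\cdot\nabla V=b\cdot\xi+N_b$. Integration by parts therefore gives
$$\mathbb E_p[(b\cdot\xi+N_b)F]=\mathbb E_p[b\cdot\nabla F],\qquad\mathbb E_pN_b=-b\cdot\Delta.\tag{13}$$

**Lemma 8.** *Suppose that $\eta\le2h$. Then $\Sigma-S=O(h)$, and for tame $\phi$,*
$$(\mathbb E_p-\mathbb E_q)\,\phi(y_j)=O(h^2+\eta),\tag{14}$$
$$(\mathbb E_p-\mathbb E_q)\big[(b\cdot\xi)\phi(y_j)\big]=O\big(|b\cdot\Delta|+h^{3/2}|b|\big).\tag{15}$$
*Moreover, (10) holds with $h^2+\eta$ in place of $h^2$.*

*Proof.* The first claim follows from Lemma 7 and (12). It gives
$$\operatorname{Cov}_p(b\cdot\xi,y_j)=b\cdot x_j+O(h^{3/2}|b|).$$
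Apply (13) to $F=(y_j-\mathbb E_py_j)^2$, whose gradient has mean zero. We find $\operatorname{Cov}_p(b\cdot\xi,F)=-\operatorname{Cov}_p(N_b,F)=O(h^{3/2}|b|)$. Since $|\mathbb E_py_j|\le2h$, the same bound holds for $\operatorname{Cov}_p(b\cdot\xi,y_j^2)$. Expanding $\phi$ to second order now gives (15).

Taking $b=x_j$ shows that $\mathbb E_py_j^2=\varsigma_j+O(h^2)$ and $\mathbb E_py_j^3=O(h^2)$. Expanding $\phi$ to third order gives (14).

For the last claim, let $|b|\le C$. Two applications of (13) yield
$$\operatorname{Var}_p(b\cdot\xi)=|b|^2-\sum_j(x_j\cdot b)^2\,\mathbb E_pr_j'(y_j)+\operatorname{Var}_pN_b.$$
The sum is $O(h^2+\eta)$ by (14). Put $M=\sum_j(x_j\cdot b)f_j'''(t_j)x_jx_j^\top$. Since $r_j'(y)=f_j'''(t_j)y+O(y^2+h)$, the gradient $\nabla N_b$ differs from $M\xi$ by $O(h)$ in $L^2(p)$. Also $|M\Delta|\le C\eta$. By (2), $\operatorname{Var}_pN_b\le C(\|M\|_F^2+h^2)$. Taking $b=S^{1/2}u$ gives $M=S^{1/2}A_uS^{1/2}$ and proves the claim. ∎

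For an affine vector field $v=a+A\xi$ with $A$ symmetric, set $\mathcal Tv=v\cdot\nabla V-\operatorname{tr}A$. Integration by parts and (12) give
$$\mathbb E_p[F\,\mathcal Tv]=\mathbb E_p[v\cdot\nabla F],\qquad\mathbb E_p\mathcal Tv=\mathbb E_q\mathcal Tv=0.\tag{16}$$
Thus VI computes the expectation of every $\mathcal Tv$ exactly. The next lemma approximates other statistics by these.

We call $\Phi=\sum_jc_j\phi_j(y_j)$ *additive* if $\sum_jc_j^2\le C$ and all $\phi_j',\phi_j''$ are tame. Examples are $u\cdot\xi$ with $|u|=1$ and $\sum_ic_i\,p^i/p$ with $\sum_ic_i^2=1$.

**Lemma 9.** *Suppose that $\eta\le2h$. For each additive $\Phi$ there is a field $v=a+A\xi$, with $A=\sum_j\alpha_jx_jx_j^\top$ and $|a|+|\alpha|\le C$, such that $R=\Phi-\mathcal Tv$ satisfies*
$$\operatorname{Cov}_p(R,\hat\Phi)=O(h^2+\eta)\quad\text{for every additive }\hat\Phi.$$

*Proof.* Write $w_j=x_j\cdot a$ and $\kappa_j=x_j^\top Ax_j$. We choose $a$ and $\alpha$ to solve
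$$a=\sum_j\big(c_j\mathbb E_q\phi_j'-\kappa_jT_j\big)x_j,\qquad2\alpha_j=c_j\mathbb E_q\phi_j''-w_jT_j-\kappa_jU_j.\tag{17}$$
Given $\kappa$, these equations determine $a$, then $\alpha$, and then a new $\kappa$. The last step has norm $O(h)$, so the composite map is a contraction. Its fixed point satisfies $|a|+|\alpha|\le C$ and
$$|\kappa|\le Ch,\qquad\sum_j|Ax_j|^2\le C\|A\|_F^2\le Ch,\qquad|A\Delta|\le C\eta.\tag{18}$$

Using (17), we compute $\nabla R=\sum_j(e_j-\alpha_jN_{x_j})x_j$, where
$$e_j=c_j\big[\phi_j'-\mathbb E_q\phi_j'-y_j\mathbb E_q\phi_j''\big]-w_j\big[r_j'-T_jy_j\big]-(x_j^\top A\xi)\,r_j'+\kappa_j(T_j+U_jy_j).$$
In $L^2(p)$, both square brackets are $O(h)$, and so is $N_{x_j}$. The third term is $O(\sqrt h\,(|Ax_j|+|x_j^\top A\Delta|))$. By (18),
$$\mathbb E_p|\nabla R|^2\le Ch^2.\tag{19}$$
Next, $\mathbb E_qe_j=0$ and $\mathbb E_pN_{x_j}=O(\eta)$. Applying (14) and (15) to $e_j$, and summing squares with (18), we obtain
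$$|\mathbb E_p\nabla R|\le C(h^2+\eta).\tag{20}$$

Let hats denote the same objects for $\hat\Phi$. The Hessian of $R$ is
$$\nabla^2R=\sum_j\big[c_j\phi_j''-(x_j\cdot v)r_j''-2\alpha_j\big]x_jx_j^\top-\sum_jr_j'\,\big(Ax_jx_j^\top+x_jx_j^\top A\big).$$
By (17), each square bracket has mean zero under $q$. By (14), (15) and (18), the vector of their means under $p$ has norm $O(h)$. Likewise $\mathbb E_pr_j'=O(h)$. Since $|\hat\kappa|\le Ch$ and $\sum_j|Ax_j||\hat Ax_j|\le Ch$,
$$\operatorname{tr}\big(\hat A\,\mathbb E_p\nabla^2R\big)=O(h^2).\tag{21}$$

Finally, write $\hat\Phi=\hat R+\mathcal T\hat v$, and apply (16) and then (13):
$$\operatorname{Cov}_p(R,\hat\Phi)=\operatorname{Cov}_p(R,\hat R)+\hat a\cdot\mathbb E_p\nabla R+\operatorname{tr}\big(\hat A\,\mathbb E_p\nabla^2R\big)-\sum_j\hat\alpha_j\,\mathbb E_p\big[N_{x_j}\,x_j\cdot\nabla R\big].$$
The first term is $O(h^2)$ by (2) and (19). The next two are bounded by (20) and (21). The last is $O(h^2)$ by Cauchy–Schwarz and (19). ∎

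**Lemma 10.** *For the dense family, $\|\partial\Delta\|\le C(h^2+\eta)$ for every $s$.*

*Proof.* If $\eta>h$, the claim follows from (5) with $\tau=h$. Suppose that $\eta\le h$. The same bound gives
$$\eta^i\le\eta+C\sqrt h\,\|\partial\Delta\|\le2h,\tag{22}$$
so Lemma 8 applies after any flip.

Fix a unit vector $u$, and let $v$ and $R$ be given by Lemma 9 for $\Phi=u\cdot\xi$. Flipping $s_i$ adds $g_i'\,(x_i\cdot v)$ to $\mathcal Tv$. Applying (16) before and after the flip gives the exact identity
$$u\cdot(\Delta^i-\Delta)=(\mathbb E_{p^i}-\mathbb E_p)R-(\mathbb E_{q^i}-\mathbb E_q)R-(\mathbb E_{p^i}-\mathbb E_{q^i})\big[g_i'\,(x_i\cdot v)\big].$$
We bound the Euclidean norm over $i$ of each term on the right.

*First term.* We have $\sum_ic_i(\mathbb E_{p^i}-\mathbb E_p)R=\operatorname{Cov}_p(R,\sum_ic_i\,p^i/p)$. By Lemma 9 and duality, the norm is $O(h^2+\eta)$.

*Second term.* Since $\Phi$ is linear, (17) gives
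$$R=-\sum_j\Big\{(x_j\cdot v)r_j-\kappa_jT_jy_j-\tfrac12(w_jT_j+\kappa_jU_j)(y_j^2-\varsigma_j)\Big\},$$
and $\mathbb E_qR=0$. Under $q^i$, the variable $y_j$ has law $\mathcal N(Y_{ji},\varsigma_j+Z_{ji})$. Put $\Theta_{ji}=|Y_{ji}|^3+|Y_{ji}Z_{ji}|+Z_{ji}^2$. Taylor expansion and Gaussian integration by parts give
$$\begin{aligned}
\mathbb E_{q^i}r_j&=\tfrac12T_j(Y_{ji}^2+Z_{ji})+O(\Theta_{ji}),\\
\mathbb E_{q^i}r_j'&=T_jY_{ji}+\tfrac12U_j(Y_{ji}^2+Z_{ji})+O(\Theta_{ji}),\\
\mathbb E_{q^i}[(x_j\cdot v)r_j]&=(w_j+x_j^\top A\delta^i)\,\mathbb E_{q^i}r_j+(\kappa_j+x_j^\top A\Gamma^ix_j)\,\mathbb E_{q^i}r_j'.
\end{aligned}$$
The leading terms in $w_j$ and $\kappa_j$ cancel in $\mathbb E_{q^i}R$. By Lemma 6, the vectors $(\mathbb E_{q^i}r_j)_j$ and $(\mathbb E_{q^i}r_j')_j$ have norms $O(h^{3/2})$ and $O(\sqrt h)$. Also $\sum_j(x_j^\top Mx_j)^2\le Ch\|M\|_F^2$ for any matrix $M$. Hence
$$|\mathbb E_{q^i}R|\le C\sum_j(|w_j|+|\kappa_j|)\Theta_{ji}+Ch^{3/2}|A\delta^i|+Ch\|A\Gamma^i\|_F.$$
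By Lemma 6, the row and column sums of $\Theta$ are $O(h^2)$. The same lemma and (18) give $\sum_i|A\delta^i|^2\le Ch$ and $\sum_i\|A\Gamma^i\|_F^2\le Ch^2$. The norm of the second term is therefore $O(h^2)$.

*Third term.* Write $x_i\cdot v=w_i+x_i^\top A\delta^i+(Ax_i)\cdot(\xi-\delta^i)$. By (14) and (15), applied after the flip, the term is at most a constant times
$$(|w_i|+|Ax_i|)(h^2+\eta^i)+|x_i^\top A\Delta^i|+h^{3/2}|Ax_i|.$$
We also have $|x_i^\top A\Delta^i|\le|x_i^\top A\Delta|+C|Ax_i|\,\|\partial\Delta\|$. By (18) and (22), the norm is $O(h^2+\eta+\sqrt h\,\|\partial\Delta\|)$.

Taking the supremum over $u$ gives $\|\partial\Delta\|\le C(h^2+\eta)+C\sqrt h\,\|\partial\Delta\|$. Since $h$ is small, the last term can be absorbed on the left. ∎

### A.4 Return to the original target

Tildes now denote surrogate quantities, and we return to the coordinates of Section 2.4. We use an inequality of Lovász and Simonovits (1993) and Guédon (1999). For a log-concave probability measure $p$, a symmetric convex body $\mathcal A$, and $t\ge1$,
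$$1-p(t\mathcal A)\le(1-p(\mathcal A))^{(t+1)/2}.\tag{23}$$

**Lemma 11.** *With probability at least $1-Ce^{-c/h}$, the original target is proper, its variational objective has a minimizer, and every minimizer satisfies*
$$|\nu-\tilde\nu|+\|\Omega-\tilde\Omega\|+|\mu-\tilde\mu|+\|\Sigma-\tilde\Sigma\|\le e^{-c/h}.$$

*Proof.* The vectors $\tilde\mu$ and $\tilde\nu$ are odd in $s$, and (4) gives $\|\partial\tilde\mu\|,\|\partial\tilde\nu\|\le C$. By (3), both $\max_j|x_j\cdot\tilde\mu|$ and $\max_j|x_j\cdot\tilde\nu|$ have $L^k$ norm at most $C(d/h)^{1/k}\sqrt{kh}$. Taking $k=c/h$ shows that both are at most $\lambda/6$, except with probability $2e^{-c/h}$. We work on this event. We will also use that (A3) implies $\sum_je^{-c/h_j}\le e^{-c'/h}$ for any numbers $h_j\in[0,h]$ with sum $d$.

Consider VI first. We have $|f_j(t)-\tilde f_j(t)|\le Bt^2\mathbf 1_{|t|>\lambda}$. Within unit distance of $(\tilde\nu,\tilde J)$, the variable $x_j\cdot z$ has mean at most $\lambda/2$ in absolute value and variance $O(\operatorname{tr}K_j)$. Gaussian tail bounds give $|\mathcal F-\tilde{\mathcal F}|\le\theta$ on this ball, where $\theta=e^{-c/h}$.

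By (11), $\mathcal F$ is strictly larger on the sphere of radius $C\sqrt\theta$ than at its center. Since $\mathcal F$ is convex, it has minimizers, and all of them lie inside this sphere. Moreover, $V$ has no direction of recession, since $\mathcal F$ would be nonincreasing along it. Hence $p$ is proper.

For the target, let $\mathcal A=\{z:\max_j|x_j\cdot z|\le\lambda/3\}$. By (2), and after decreasing $c$, we have $\tilde p(\mathcal A)\ge1-\theta$. The densities $p$ and $\tilde p$ are proportional on $3\mathcal A$. By (23) with $t=3$,
$$1-p(\mathcal A)\le\frac{p(3\mathcal A)}{p(\mathcal A)}-1=\frac{\tilde p(3\mathcal A)}{\tilde p(\mathcal A)}-1\le2\theta.$$
The total variation distance between $p$ and $\tilde p$ is therefore $O(\theta)$.

For any unit vector $u$, the variable $u\cdot(z-\tilde\mu)$ has a bounded fourth moment under $\tilde p$. Under $p$ it is log-concave and lies in $[-C,C]$ with probability at least $1/2$, so (23) bounds its fourth moment as well. By Cauchy–Schwarz, its first two moments under $p$ and $\tilde p$ differ by $O(\sqrt\theta)$. Decreasing $c$ once more proves the lemma. ∎
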